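\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Lower Bounds for Perfect Matching Generating Functions]{Lower Bounds on the Order of Generating Functions for a Class of Perfect Matching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
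This paper bounds from below the size of the generating functions used to analyze sequential importance sampling of permutations with $-s \le \pi(i) - i \le t$. For all $s, t \ge 1$, the generating function that records the sampler's forced moves is shown to have a denominator of degree exactly $\binom{s+t}{t}$. For the plain counting sequence with $s = t = d$, the shortest linear recurrence with constant coefficients has order at least $2^{\floor{d/2}}$ whenever $2d+1$ is a power of $3$, and has superpolynomial order on a set of $d$ of density one. For the cyclic version of the counting problem, the order is exponential for every $d$. The bounds on counting sequences come from an explicit description of a power of the transfer matrix modulo $4$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
\noindent Tsao~\cite{tsao} analyzes sequential importance sampling for perfect matchings of banded bipartite graphs by encoding a matching as a path in a finite state graph. The required sample size is read off from a rational generating function, and an eigenvector of the state graph gives an almost-perfect sampler. The number of states is exponential in the width of a symmetric band. Tsao notes that a denominator of degree $494$ already appears when the maximal displacement is $6$, and asks for a more tractable way to compute the moments.

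The most direct remedy would be a smaller state graph or a shorter recurrence. The objective of this work is to show how little room there is for either. The difficulty is that a large transfer matrix need not produce a long recurrence: its eigenvalues may coincide, or may cancel from the entry of interest.

The rest of this section fixes notation. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:results} states the results.

\subsection{Restricted permutations}
For $s, t \ge 1$, let $\mc{F}_{n,s,t}$ be the set of permutations $\pi$ of $\{1, \ldots, n\}$ with $-s \le \pi(i) - i \le t$ for all $i$. These \emph{type-$(s,t)$ permutations} are the perfect matchings of a bipartite graph whose adjacency matrix is a band of ones. Throughout,
\[m = s + t, \qquad N = s + t + 1.\]
In the \emph{cyclic} version with $s = t = d$, one counts permutations of $\Z/n\Z$ with $\pi(i) - i \in \{-d, \ldots, d\}$. For $n \ge 2d+1$ their number is denoted by $c_n(d)$.

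\subsection{Importance sampling}
The top-down sampler matches rows $1, 2, \ldots, n$ in turn, choosing uniformly among the columns that still allow a perfect matching. If column $i - s$ is free when row $i$ is reached, the move is forced. Let
\[\theta(\pi) = \abs{\{i : \pi(i) = i - s\}}\]
be the number of such moves. The sampler outputs $\pi$ with probability $(t+1)^{\theta(\pi) - n}$, up to factors bounded in terms of $s$ and $t$~\cite{tsao}. By the theorem of Chatterjee and Diaconis~\cite{cd}, the sample size is then governed by $\abs{\mc{F}_{n,s,t}}$ and by the law of $\theta$ under the uniform measure. Both are encoded in
\[G_{s,t}(y,z) = \sum_{n \ge 0} a_n(y) z^n, \qquad a_n(y) = \sum_{\pi \in \mc{F}_{n,s,t}} y^{\theta(\pi)}, \qquad a_0(y) = 1.\]

\subsection{The order of a generating function}
Let $D^*(s,t)$ be the degree in $z$ of the denominator of $G_{s,t}(y,z)$, written in lowest terms over $\Q(y)$. Let $D(s,t)$ be the corresponding degree for $G_{s,t}(1,z)$ over $\Q$.

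Thus $D(s,t)$ is the least order of a linear recurrence with constant coefficients that $\abs{\mc{F}_{n,s,t}}$ satisfies for all large $n$. Any representation $\abs{\mc{F}_{n,s,t}} = u L^n v$ with a fixed matrix $L$ needs at least $D(s,t)$ states, even if negative or complex weights are allowed. The number $D^*(s,t)$ has the same meaning for $a_n(y)$.

\section{Related Work}\label{sec:related}
\noindent Chung, Diaconis and Graham~\cite{cdg} and Diaconis and Kolesnik~\cite{dk} use generating functions to analyze importance sampling on narrow bands. Tsao~\cite{tsao} treats all pairs $(s,t)$ with a state graph on $\binom{s+t}{t}$ vertices, which gives
\[D(s,t) \le D^*(s,t) \le \binom{s+t}{t}.\]

The counting problem is much older. Recurrences for restricted displacements appear in Lehmer~\cite{leh}. The cyclic case is treated by Metropolis, Stein and Stein~\cite{mss}; see also~\cite{glw} and~\cite[Section 4.7]{sta}. For $s = t = d$, a symmetry of the state graph improves the upper bound to
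\begin{equation}\label{eq:upper}
D(d,d) \le \frac{1}{2}\binom{2d}{d} + 2^{d-1}.
\end{equation}
The generating functions computed by Kl{\o}ve~\cite{klo} attain this bound for $d \le 6$, and it is natural to expect equality for all $d$. More recently, Alekseyev and Khomovsky~\cite{ak1,ak2} construct recurrences for banded Toeplitz determinants and permanents with general entries and study how symmetry lowers their order. Anwar~\cite{anw} gives determinant formulas for such permanents. A result for generic entries does not bound $D(s,t)$ from below, since the order can drop when the entries are specialized. To the author's knowledge, no superpolynomial lower bound was previously available for the band of ones, open or cyclic.

Several ingredients below are borrowed. The expansion of a banded Toeplitz determinant over subsets of roots, rederived in Section~\ref{sec:mod2}, is Widom's formula~\cite{wid}. That permanents remain tractable modulo small powers of $2$ goes back to Valiant~\cite{val}. The operator found in Section~\ref{sec:mod4} is a characteristic $2$ analogue of the pairing Hamiltonian studied by Richardson~\cite{ric}, and its splitting according to unpaired modes is standard in that setting.

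\section{Results}\label{sec:results}
\noindent There are three main results. The first says that no state of the graph in~\cite{tsao} can be saved if the law of $\theta$ is to be retained.

\begin{theorem}\label{thm:bivariate}
For all $s, t \ge 1$,
\[D^*(s,t) = \binom{s+t}{t}.\]
Suppose in addition that $N = s+t+1$ is not $6$, $24$, a power of $2$, or of the form $(q^e - 1)/(q-1)$ with $q$ a power of $2$. Then the denominator of $G_{s,t}(y,z)$ is irreducible over $\Q(y)$.
\end{theorem}

The asymptotic mean and variance of $\theta$ are obtained by differentiating the growth rate $\lim_n a_n(y)^{1/n}$ at $y = 1$. Outside the listed cases, this growth rate is therefore an algebraic function of degree exactly $\binom{s+t}{t}$ over $\Q(y)$.

Theorem~\ref{thm:bivariate} leaves open a collapse at $y = 1$, which is where the moments are computed. Some collapse does occur, by~\eqref{eq:upper}. The second result limits its extent.

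\begin{theorem}\label{thm:counting}
Let $d \ge 1$ and $N = 2d+1$. Let $k$ be the multiplicative order of $2$ modulo $N$, and let $\Gamma = \{\pm 2^l : l \ge 0\} \subseteq (\Z/N\Z)^\times$.
\begin{itemize}
\item[1.] If $N$ is a prime power and $\Gamma = (\Z/N\Z)^\times$, then $D(d,d) \ge 2^{\floor{d/2}}$.
\item[2.] If $N$ is prime and $\Gamma = (\Z/N\Z)^\times$, then $D(d,d) \ge 2^d$.
\item[3.] There is an absolute constant $c > 0$ such that, for every $d$,
\[D(d,d) \ge 2^{\floor{ck/(\sqrt{N}\log N)}}.\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:density}
If $2d+1$ is a power of $3$, then $2^{\floor{d/2}} \le D(d,d) \le 4^d$. The bound $D(d,d) \ge \exp(d^{0.17})$ holds for a positive proportion of all $d$. For any function $\delta(d) \to 0$, the bound $D(d,d) \ge \exp(d^{\delta(d)})$ holds on a set of $d$ of density one.
\end{corollary}

Table~\ref{tab:orders} compares these bounds with the known values.

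\begin{table}[h]
\centering
\begin{tabular}{c|cccccc}
$d$ & 1 & 2 & 3 & 4 & 5 & 6 \\ \hline
Lower bound on $D(d,d)$ from Theorem~\ref{thm:counting} & 2 & 4 & 8 & 4 & 32 & 64 \\
$D(d,d)$, see~\cite{klo} & 2 & 5 & 14 & 43 & 142 & 494 \\
$D^*(d,d)$, from Theorem~\ref{thm:bivariate} & 2 & 6 & 20 & 70 & 252 & 924
\end{tabular}
\caption{Orders of the generating functions for $s = t = d$}\label{tab:orders}
\end{table}

The third result has no arithmetic hypothesis.

\begin{theorem}\label{thm:spectrum}
For every $d \ge 1$, the adjacency matrix of the type-$(d,d)$ state graph has at least $2^{(d-1)/4}/d$ distinct eigenvalues, all nonzero. Every linear recurrence with constant coefficients satisfied by the cyclic counts $c_n(d)$ for all large $n$ has order at least $2^{(d-1)/4}/d$.
\end{theorem}

For very lopsided bands and suitable $N$, the same method shows that the state graph is asymptotically minimal even for plain counting.

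\begin{proposition}\label{prop:lopsided}
If $N = s+t+1$ is prime and $2$ is a primitive root modulo $N$, then
\[D(s,t) = D(t,s) \ge \left(1 - \frac{s(s-1)}{s+t-1}\right)\binom{s+t}{t}.\]
\end{proposition}

Section~\ref{sec:mod2} sets up the transfer matrix and proves Theorem~\ref{thm:bivariate}. Section~\ref{sec:mod4} computes its $N^{\text{th}}$ power modulo $4$. Section~\ref{sec:analysis} deduces Theorems~\ref{thm:counting} and~\ref{thm:spectrum}, and Section~\ref{sec:future} lists what remains open. Deferred proofs are collected in Section~\ref{sec:proofs}.

\section{The transfer matrix modulo 2}\label{sec:mod2}
\subsection{States as monomials}
Let $\mc{A} = \Z[x_1, \ldots, x_N]/(x_1^2, \ldots, x_N^2)$, with indices read modulo $N$. Let $\partial_j$ be the linear map that deletes $x_j$ from a monomial containing it and kills all other monomials. Let $\sigma$ be the automorphism $x_j \mapsto x_{j-1}$. Denote by $\mc{V}$ the span of the $\binom{m}{s}$ monomials of degree $s$ in $x_1, \ldots, x_m$. For $f \in \mc{V}$, define
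\[M(y) f = \sigma \partial_1 \big( (y x_1 + x_2 + \cdots + x_N) f \big), \qquad M = M_{s,t} = M(1).\]
Let $v = x_1 \cdots x_s$, and let $u$ be the linear functional that extracts the coefficient of $v$. Then
\begin{equation}\label{eq:transfer}
a_n(y) = u M(y)^n v.
\end{equation}

To see this, give the columns $i-s, \ldots, i+t$ the labels $1, \ldots, N$ just before row $i$ is matched. Record the labels of the used columns as a monomial, counting columns of index at most $0$ as used. The initial monomial is $v$. Row $i$ chooses an unused label, with weight $y$ for label $1$. The map $\partial_1$ requires that column $i-s$ is now used, and $\sigma$ updates the labels. Ending at $v$ after $n$ steps means that no column beyond $n$ was chosen. The states in~\cite{tsao} list the unused columns instead, and $M$ is the transposed adjacency matrix of that state graph.

All bounds on $D$ and $D^*$ go through the following standard fact. The invertibility hypotheses are verified in Section~\ref{subsec:minimal} and Proposition~\ref{prop:mod4}.

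\begin{lemma}\label{lem:hankel}
If $M$ is invertible, then for any polynomials $\phi_i, \psi_j \in \Q[X]$, the matrix $\big(u \phi_i(M) \psi_j(M) v\big)_{i,j}$ has rank at most $D(s,t)$. The same holds for $M(y)$ and $D^*(s,t)$ over $\Q(y)$.
\end{lemma}
\begin{proof}
The reversed denominator $q$ has degree $D(s,t)$ and satisfies $u M^n q(M) v = 0$ for all large $n$. Since $M^{-1}$ is a polynomial in $M$, it follows that $u \phi(M) q(M) v = 0$ for every polynomial $\phi$. The bilinear form $(\phi, \psi) \mapsto u\phi(M)\psi(M)v$ thus factors through $\Q[X]/(q)$. The proof over $\Q(y)$ is identical.
\end{proof}

From now on, $\F$ denotes an algebraic closure of $\F_2$. In characteristic $2$, the algebra $\mc{A}$ becomes the exterior algebra on $x_1, \ldots, x_N$, and each $\partial_j$ becomes a derivation.

\subsection{Minimality of the state space}\label{subsec:minimal}
\begin{proof}[Proof of Theorem~\ref{thm:bivariate}]
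Work over $\F_2(y)$ and let
\[\Phi(X) = y + X + X^2 + \cdots + X^m.\]
This polynomial is irreducible, being monic and linear in $y$. It is separable because $\Phi' \ne 0$. Let $\rho_1, \ldots, \rho_m$ be its roots.

Identify $x_j$ with $X^{j-1}$ in $\F_2(y)[X]/(\Phi)$ for $1 \le j \le m$, and let $C$ be multiplication by $X^{-1}$. Then $Cx_j = x_{j-1}$ for $j \ge 2$, and $Cx_1 = y^{-1}(x_1 + \cdots + x_m)$. Checking monomials with and without $x_1$ shows that
\[M(y) \equiv y \cdot {\textstyle\bigwedge^s} C \pmod 2.\]
Over the splitting field there is a basis $e_1, \ldots, e_m$ with $x_j = \sum_i \rho_i^{j-1} e_i$ and $Ce_i = \rho_i^{-1} e_i$. For $\abs{I} = s$, the product $e_I = \prod_{i \in I} e_i$ is an eigenvector of the reduction of $M(y)$, with eigenvalue $\lambda_I = y/\prod_{i \in I} \rho_i \ne 0$. In particular $M(y)$ is invertible.

The coefficient of $e_I$ in $v$ is the Vandermonde determinant of $(\rho_i)_{i \in I}$, which is nonzero. Also $u(e_I) \ne 0$, because
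\[u(e_I)\, x_1 \cdots x_m = e_I\, x_{s+1} \cdots x_m = \det\big(\rho_i^{j-1}\big)_{i \notin I,\; s < j \le m}\; e_1 \cdots e_m.\]
Hence $a_n(y) \equiv \sum_I \kappa_I \lambda_I^n$ with every $\kappa_I \ne 0$.

Next, extend the $y$-adic valuation to the splitting field. Since $\Phi$ is monic and $0$ is a simple root of $\Phi$ modulo $y$, exactly one root has positive valuation and the others have valuation zero. The Galois group is transitive on the roots, so each $\rho_i$ is the distinguished root for some extension. Therefore the $\lambda_I$ are distinct. The Hankel determinant $\det(a_{i+j}(y))_{0 \le i, j < \binom{m}{s}}$ reduces to $\prod_I \kappa_I$ times the squared Vandermonde determinant of the $\lambda_I$, so it is nonzero. Lemma~\ref{lem:hankel} gives $D^*(s,t) \ge \binom{m}{s}$. By~\eqref{eq:transfer} the denominator divides $\det(1 - zM(y))$, so it equals this polynomial.

For irreducibility, use the classification of Kadets~\cite[Theorem 1.6]{kad}, which relies on the classification of finite simple groups. It states in particular that the Galois group of $X^N + aX + b$ over $\F(a,b)$ contains the alternating group $A_N$ unless $N$ is one of the values excluded in the theorem. Let $\rho$ be a root of this trinomial and put $y = b/\rho^N$. Then $a = (1+y)\rho^{N-1}$, so $\F(a,b,\rho) = \F(y,\rho)$ with $y$ and $\rho$ algebraically independent. Substituting $\rho X$ for $X$ turns the trinomial into
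\[\rho^N\big(X^N + (1+y)X + y\big) = \rho^N (X+1)\Phi(X).\]
The Galois group of $\Phi$ over $\F(y,\rho)$ is thus the stabilizer of $\rho$, which contains $A_m$. So does the Galois group over the smaller field $\F_2(y)$. As $m \ge 3$ here, that group permutes the distinct numbers $\lambda_I$ transitively. The characteristic polynomial of $M(y)$ is monic over $\Z[y]$ and irreducible modulo $2$. It is therefore irreducible over $\Q(y)$, and so is its reversal.
\end{proof}

\section{The transfer matrix modulo 4}\label{sec:mod4}
\noindent At $y = 1$ the argument above fails, because $M^N \equiv 1 \pmod 2$ and at most $N$ eigenvalues can be told apart. However, the same congruence shows that
\[H = \frac{M^N - 1}{2} + s\]
is an integer matrix. It is a polynomial in $M$ with rational coefficients, and its reduction modulo $2$ separates far more eigenvalues. Define
\[U = \sum_j x_j, \qquad E = \sum_{1 \le i < j \le N} x_i x_j, \qquad K = \sum_j x_j \partial_{j-1}, \qquad \Omega = \sum_j \partial_j \partial_{j-1},\]
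where elements of $\mc{A}$ act by multiplication.

\begin{proposition}\label{prop:mod4}
The congruence $M^N \equiv 1 \pmod 2$ holds, so $M$ is invertible over $\Q$. For every $f \in \mc{V}$,
\[U M f \equiv \sigma U f, \qquad U H f \equiv (1 + K + E\Omega) U f \pmod 2.\]
\end{proposition}
\begin{proof}
Put $f_0 = f$, $f_j = \partial_j U f_{j-1}$ and $g_j = U f_j$. Then $M^j f = \sigma^j f_j$, and in particular $M^N f = f_N$. Since $f_j$ does not involve $x_j$, one has $f_j = \partial_j g_j$ for all $j \ge 0$.

Checking on monomials gives $\partial_j U = 1 + (U - 2x_j)\partial_j$. Together with $U^2 = 2E$, this yields the exact relation
\[g_j = g_{j-1} + 2(E - x_j U)\partial_j \partial_{j-1} g_{j-1}.\]
Thus $g_j \equiv g_0 \pmod 2$ for all $j$. Taking $j = 1$ gives $UMf = \sigma g_1 \equiv \sigma U f$. Taking $j = N$ and applying $\partial_N = \partial_0$ gives $M^N f \equiv f$. Summing the relation over $j$ gives
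\[\frac{g_N - g_0}{2} \equiv \sum_{j=1}^N (E + x_j U)\partial_j \partial_{j-1} g_0 \pmod 2.\]
Modulo $2$, one has $U\partial_j + \partial_j U = 1$ and $Ug_0 = 0$, so $U\partial_j\partial_{j-1} g_0 = (\partial_{j-1} + \partial_j) g_0$. Since $g_0$ has degree $s+1$, the right-hand side equals $(E\Omega + K + s + 1)g_0$. Adding $s g_0$ completes the proof.
\end{proof}

\subsection{Fourier modes}
For the rest of the paper, $N = 2d+1$ is odd, and $M$, $H$, $u$, $v$ are taken over $\F$ unless stated otherwise. The $N^{\text{th}}$ roots of unity other than $1$ split into $d$ \emph{pairs} $a = \{\zeta_a, \zeta_a^{-1}\}$. Let $\mc{L}$ be the set of pairs, and put
\[C_e(a) = \zeta_a^e + \zeta_a^{-e}, \qquad \epsilon_a = C_1(a), \qquad \eta_a = \sqrt{\epsilon_a}.\]
The $\epsilon_a$ are distinct and nonzero.

\begin{lemma}\label{lem:identities}
For $\zeta \in a$, one has $\eta_a = \zeta^d(1+\zeta)$. Moreover,
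\[\prod_{a} \epsilon_a = 1, \qquad \prod_{b \ne a} (\epsilon_a + \epsilon_b) = \eta_a^{-3}, \qquad \sum_a C_e(a) C_f(a) = \I\{e \equiv \pm f \bmod N\},\]
where in the last identity $e$ and $f$ are not divisible by $N$.
\end{lemma}

For $\zeta^N = 1$, let $\hat{x}_\zeta = \sum_j \zeta^{-j} x_j$, so that $\hat{x}_1 = U$ and $x_j = \sum_\zeta \zeta^j \hat{x}_\zeta$. For a set $S$ of $s$ such roots, none equal to $1$, let
\[w_S = U \prod_{\zeta \in S} \hat{x}_\zeta.\]
The map $f \mapsto Uf$ has left inverse $\partial_N$ on $\mc{V}$. By comparing dimensions, it identifies $\mc{V} \otimes \F$ with the span of the $w_S$. This identification is used from now on.

Split $S$ into the set $B = \{\zeta \in S : \zeta^{-1} \notin S\}$ of unpaired roots and the set $P \subseteq \mc{L}$ of pairs contained in $S$, and write $w_S = w_{B,P}$. Let $R \subseteq \mc{L}$ be the set of pairs disjoint from $B$. The \emph{sector} of $B$ is the span of the $w_{B,P}$ with $P \subseteq R$ and $\abs{P} = (s - \abs{B})/2$. For any set $S$ of roots, let $\beta_S$ be its sum and $\Delta(S)$ its Vandermonde determinant.

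\begin{proposition}\label{prop:sectors}
On the sector of $B$, the matrix $M$ acts as the scalar $\prod_{\zeta \in B} \zeta^{-1}$, and
\begin{equation}\label{eq:sector}
H w_{B,P} = \beta_B\, w_{B,P} + \sum_{a \in P}\; \sum_{b \in R \setminus P} \epsilon_a\, w_{B, (P \setminus \{a\}) \cup \{b\}}.
\end{equation}
The coefficient $v_S$ of $w_S$ in $v$, and the value of $u$ on $w_S$, are
\begin{equation}\label{eq:boundary}
v_S = \Delta(S) \prod_{\zeta \in S} \zeta, \qquad u(w_S) = \Delta(S) \prod_{\zeta \in S} \zeta^{-s}(1 + \zeta).
\end{equation}
\end{proposition}

\subsection{Cancellation in the symmetric case}
A \emph{transversal} is a set containing exactly one root from each pair. When $s = t = d$, each of the $2^d$ transversals spans a sector of dimension one. All other sectors cancel from the quantities of interest.

\begin{proposition}\label{prop:transversal}
Let $s = t = d$. For all $n \ge 0$ and $\phi \in \F[X]$,
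\begin{equation}\label{eq:transversal}
u M^n \phi(H) v = \sum_{S \text{ transversal}} \det\big(\zeta^{2j - n}\big)_{\zeta \in S,\; 1 \le j \le d}\; \phi(\beta_S).
\end{equation}
\end{proposition}
\begin{proof}
Fix a sector with $R \ne \emptyset$. Since $\abs{B} + \abs{R} = d = \abs{B} + 2\abs{P}$, the map $P \mapsto R \setminus P$ is an involution of its index set without fixed points. Put $\eta_P = \prod_{a \in P} \eta_a$ and use the basis $w'_P = \eta_P^{-1} w_{B,P}$. In this basis the coefficient $\epsilon_a$ in~\eqref{eq:sector} becomes $\eta_a \eta_b$. This is symmetric in $a$ and $b$, so $H$ commutes with the involution.

Write $\propto$ for equality up to a factor independent of $P$. Since $(1+\zeta_a)(1+\zeta_a^{-1}) = \epsilon_a$, formula~\eqref{eq:boundary} shows that $u(w'_P)$ and the coefficient of $w'_P$ in $v$ are both $\propto \eta_P \Delta(S)$. For $\zeta \in b$, one has $(\zeta + \zeta_a)(\zeta + \zeta_a^{-1}) = \zeta(\epsilon_a + \epsilon_b)$. Lemma~\ref{lem:identities} then gives
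\[\eta_P \Delta(S) \;\propto\; \eta_P^3 \prod_{a \in P}\; \prod_{\substack{b \in P \cup (\mc{L} \setminus R) \\ b \ne a}} (\epsilon_a + \epsilon_b) \;=\; \prod_{a \in P}\; \prod_{b \in R \setminus P} (\epsilon_a + \epsilon_b)^{-1}.\]
This expression is invariant under the involution. The contribution of the sector to $uM^n\phi(H)v$ is therefore a sum over $P$ whose terms are equal in twos, so it vanishes.

For a transversal $S$, formula~\eqref{eq:boundary} and Lemma~\ref{lem:identities} give
\[u(w_S)\, v_S = \Delta(S)^2 \prod_{\zeta \in S} \zeta^{1-2d} \prod_a \eta_a = \Big(\Delta(S) \prod_{\zeta \in S} \zeta\Big)^2 = \det\big(\zeta^{2j}\big)_{\zeta \in S,\; 1 \le j \le d}.\]
Finally, $M^n \phi(H)$ multiplies $w_S$ by $\phi(\beta_S) \prod_{\zeta \in S} \zeta^{-n}$.
\end{proof}

\section{Analysis of the counting sequences}\label{sec:analysis}
\noindent By Lemma~\ref{lem:hankel}, the integer matrix $(uM^nH^{i+j}v)_{i,j \ge 0}$ has rank at most $D(s,t)$. Reducing modulo $2$ and taking linear combinations of rows and columns cannot increase the rank. Hence, for any $n \ge 0$ and any polynomials $\phi_i \in \F[X]$,
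\begin{equation}\label{eq:rank}
D(s,t) \ge \operatorname{rank}_{\F} \big( u M^n \phi_i(H) \phi_j(H) v \big)_{i,j}.
\end{equation}

In this section $s = t = d$. For $A \subseteq \mc{L}$, let $S_A$ be the transversal containing $\zeta_a^{-1}$ for $a \in A$ and $\zeta_a$ for $a \notin A$. With $\beta_0 = \sum_a \zeta_a$,
\begin{equation}\label{eq:flip}
\beta_{S_A} = \beta_0 + \sum_{a \in A} \epsilon_a.
\end{equation}

\subsection{Primes and prime powers}
\begin{proof}[Proof of Theorem~\ref{thm:counting}, part 2]
Under the hypothesis, the $d$ distinct elements $\epsilon_a$ form a single orbit under squaring. They therefore generate a field of degree $d$ over $\F_2$. Their $\F_2$-span contains $\sum_a \epsilon_a = 1$, and it is closed under multiplication because $C_eC_f = C_{e+f} + C_{e-f}$. So the span is the whole field, and the $\epsilon_a$ are linearly independent over $\F_2$.

By~\eqref{eq:flip}, the $2^d$ numbers $\beta_S$ are distinct. Their coefficients in~\eqref{eq:transversal} are nonzero, so $(uH^{i+j}v)_{0 \le i,j < 2^d}$ is nonsingular. Now apply~\eqref{eq:rank}.
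\end{proof}

For composite $N$ the $\beta_S$ coincide in large groups, and their coefficients might cancel. The next argument avoids this issue by exhibiting a long run of zeros followed by a nonzero term.

\begin{proposition}\label{prop:run}
Let $1 \le r \le d/2$. Suppose that for each $1 \le i \le r$, at least one of $4i-3$ and $4i-1$ lies in $\Gamma$. Then $D(d,d) \ge 2^r$.
\end{proposition}
\begin{proof}
Let $\nu_j = u M^{2r+1} (H + \beta_0)^j v$. In the ring $\F[\omega_0, \ldots, \omega_{k-1}]/(\omega_0^2, \ldots, \omega_{k-1}^2)$, put
\[g_a = \prod_{l < k} \big(1 + \omega_l \epsilon_a^{2^l}\big), \qquad Z = \det\big(\zeta_a^e + g_a \zeta_a^{-e}\big)_{a,e},\]
where $a \in \mc{L}$ and $e$ runs over the $d$ odd integers from $1 - 2r$ to $2d - 2r - 1$. Since squaring is additive,
\[\prod_{a \in A} g_a = \prod_{l<k} \Big(1 + \omega_l \big(\textstyle\sum_{a \in A} \epsilon_a\big)^{2^l}\Big).\]
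Expanding $Z$ by linearity in its rows and comparing with~\eqref{eq:transversal} and~\eqref{eq:flip} shows the following. If $j = \sum_{l \in J} 2^l$ with $J \subseteq \{0, \ldots, k-1\}$, then $\nu_j$ is the coefficient of $\prod_{l \in J} \omega_l$ in $Z$.

For $e = 1, 3, \ldots, 2r-1$, add column $e$ to column $-e$. These columns exist because $2r \le d$. Column $-e$ becomes $(1 + g_a)C_e(a)$, which has no constant term. Thus $Z$ has no terms of degree less than $r$. Let
\[\xi_a = \sum_{l < k} \omega_l C_{2^l}(a)\]
be the linear part of $g_a$. The part $Z_r$ of $Z$ of degree $r$ is the determinant with columns $\xi_a C_{2i-1}(a)$ for $1 \le i \le r$ and $C_{2i-1}(a)$ for $1 \le i \le d-r$.

Now $C_{2i-1}(a)$ is $\epsilon_a$ times a monic polynomial of degree $i-1$ in $\epsilon_a^2$. Let $V(A)$ be the Vandermonde determinant of $(\epsilon_a)_{a \in A}$. Lemma~\ref{lem:identities} gives $\prod_a \epsilon_a = 1$ and $V(\mc{L} \setminus A) = V(\mc{L}) V(A) \prod_{a \in A} \eta_a^3$. Laplace expansion along the first $r$ columns therefore yields
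\[Z_r = \sum_{\abs{A} = r} V(A)^2\, V(\mc{L} \setminus A)^2 \prod_{a \in A} \xi_a = V(\mc{L})^2 \sum_{\abs{A} = r} V(A)^4 \prod_{a \in A} \epsilon_a^3 \xi_a.\]
The function $C_{4i-3}(a) + C_{4i-1}(a) = \epsilon_a C_{2i-1}(a)^2$ is $\epsilon_a^3$ times a monic polynomial of degree $i-1$ in $\epsilon_a^4$. Hence
\[V(A)^4 \prod_{a \in A} \epsilon_a^3 = \det\big(C_{4i-3}(a) + C_{4i-1}(a)\big)_{a \in A,\; 1 \le i \le r}.\]
Since $\xi_a^2 = 0$, and determinants equal permanents over $\F$, the sum over $A$ factors:
\[Z_r = V(\mc{L})^2 \prod_{i=1}^r \Big( \sum_{a} \xi_a \big(C_{4i-3}(a) + C_{4i-1}(a)\big) \Big).\]
The numbers $1, 3, \ldots, 4r-1$ are at most $N-2$, so no two are congruent up to sign modulo $N$. By Lemma~\ref{lem:identities}, the $i^{\text{th}}$ factor is the sum of the $\omega_l$ with $2^l \equiv \pm(4i-3)$ or $2^l \equiv \pm(4i-1)$. These factors are nonzero by hypothesis and involve disjoint sets of variables. Thus $Z_r \ne 0$.

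It follows that there is a least $j_0 < 2^k$ with $\nu_{j_0} \ne 0$, and that $j_0$ has at least $r$ ones in binary. In particular $j_0 \ge 2^r - 1$. The matrix $(\nu_{i+j})_{0 \le i,j \le j_0}$ vanishes above its antidiagonal and equals $\nu_{j_0}$ on it. Its rank is $j_0 + 1 \ge 2^r$, and~\eqref{eq:rank} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counting}, part 1]
The case $d = 1$ is trivial. An odd prime cannot divide both $4i-3$ and $4i-1$, so for $d \ge 2$ Proposition~\ref{prop:run} applies with $r = \floor{d/2}$.
\end{proof}

\begin{example}[$d = 2$]
The counts $a_n = a_n(1)$ for $0 \le n \le 8$ are $1, 1, 2, 6, 14, 31, 73, 172, 400$. With $N = 5$ and $r = 1$, the proof predicts $\nu_0 = 0$ and $\nu_1 \ne 0$. Indeed, $a_3 = 6$ is even and $(a_8 - a_3)/2 = 197$ is odd.
\end{example}

\subsection{General widths}
When $\Gamma$ is sparse, the sum~\eqref{eq:transversal} can still be evaluated on polynomials built from small elements of $\Gamma$. If $\gamma \equiv 2^l$ or $\gamma \equiv -2^l \pmod N$, let $\phi_\gamma$ be $X^{2^{l+1}}$ or $1 + X^{2^{l+1}}$, respectively, fixing one choice for each $\gamma$. Then $\phi_\gamma(\beta_S) = \sum_{\zeta \in S} \zeta^{2\gamma}$ for every transversal $S$. For a partition $\kappa$ whose parts have residues in $\Gamma$, let $\phi_\kappa = \prod_i \phi_{\kappa_i}$.

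\begin{lemma}\label{lem:square_roots}
If such a partition $\kappa$ has size at most $d$, then $u\phi_\kappa(H)v$ is the number of square roots of a permutation of cycle type $\kappa$, reduced modulo $2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:counting}, part 3]
Let $\mc{J}$ be the family of sets of odd positive integers with residues in $\Gamma$ and with sum at most $d/2$. For $J, J' \in \mc{J}$, consider a permutation whose cycle lengths are the elements of $J$ together with those of $J'$. A square root preserves the union of the cycles of each length. A single odd cycle has one square root, while two cycles of the same odd length $\gamma$ have $1 + \gamma$, an even number. By Lemma~\ref{lem:square_roots},
\[u \phi_J(H) \phi_{J'}(H) v = \I\{J \cap J' = \emptyset\} = \sum_{I \in \mc{J}} \I\{I \subseteq J\}\, \I\{I \subseteq J'\} \quad \text{in } \F.\]
The inclusion matrix is unitriangular, so~\eqref{eq:rank} gives $D(d,d) \ge \abs{\mc{J}}$.

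Let $T(x)$ count the positive integers up to $x$ with residues in $\Gamma$. Expand the indicator of $\Gamma$ as the average of the Dirichlet characters modulo $N$ that are trivial on $\Gamma$. The P\'olya--Vinogradov inequality bounds every partial sum of a nonprincipal character by $O(\sqrt{N}\log N)$. For the principal character, the error is at most the number of divisors of $N$. Thus
\[T(x) = \abs{\Gamma} x/N + O(\sqrt{N}\log N).\]
Since $2 \in \Gamma$, exactly $T(x) - T(x/2)$ of these integers are odd.

Let $r = \floor{ck/(\sqrt{N}\log N)}$, and assume $r \ge 1$, as otherwise there is nothing to prove. Take $x = d/(2r) \ge N/(6r)$. Since $\abs{\Gamma} \ge k$ and $k < N$,
\[T(x) - T(x/2) \ge \frac{k}{12r} - O(\sqrt{N}\log N) \ge \Big(\frac{1}{12c} - O(1)\Big)\sqrt{N}\log N \ge r\]
for a sufficiently small absolute constant $c$. All subsets of $r$ of these odd integers belong to $\mc{J}$, so $\abs{\mc{J}} \ge 2^r$.
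\end{proof}

\subsection{Distinct eigenvalues}
If $k$ is small, the sums $\beta_S$ lie in the small field $\F_{2^k}$. The sectors that cancel in Proposition~\ref{prop:transversal} nevertheless contain many different eigenvalues.

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
The eigenvalues of $M$ are nonzero by Proposition~\ref{prop:mod4}. The stated bound is at most $1$ for $d \le 3$, so assume $d \ge 4$. Let $\mc{E} \subset \F$ be the set of eigenvalues of $H$ modulo $2$. These are reductions of the complex eigenvalues of $H$, which is a polynomial in $M$. So $M$ has at least $\abs{\mc{E}}$ distinct complex eigenvalues.

For $R \subseteq \mc{L}$ of even size $2p$, take $B(R) = \{\zeta_a : a \notin R\}$ and $Q_R(X) = \prod_{a \in R} (X + \epsilon_a)$. By~\eqref{eq:sector}, the operator $H + \beta_{B(R)}$ on this sector is the derivation of $\bigwedge^p \F^R$ induced by the map $h: e_a \mapsto \epsilon_a \sum_{b \ne a} e_b$. Its eigenvalues are the sums of $p$ of the $2p$ eigenvalues of $h$. As $h$ is diagonal plus rank one, its characteristic polynomial is
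\[Q_R(X)\Big(1 + \sum_{a \in R} \frac{\epsilon_a}{X + \epsilon_a}\Big) = Q_R + XQ_R' = (XQ_R)'.\]
A derivative is a square in $\F[X]$, so the eigenvalues of $h$ can be listed as $\alpha_1, \alpha_1, \ldots, \alpha_p, \alpha_p$. Two equal eigenvalues add to zero, which gives
\begin{equation}\label{eq:parity}
\beta_{B(R)} \in \mc{E} \ \text{ if $p$ is even}, \qquad \beta_{B(R)} + \alpha_i \in \mc{E} \ \text{ for all $i$ if $p$ is odd}.
\end{equation}

The next step is to show that many different $\alpha_i$ occur. Fix $\ell = \floor{d/2} \ge 2$ disjoint two-element subsets of $\mc{L}$, called blocks. Let $\mc{C}_0$ and $\mc{C}_1$ consist of the unions of an even and an odd number of blocks, respectively. Each family has $2^{\ell-1}$ members, of average size $\ell$. For $i \in \{0,1\}$ and $R \in \mc{C}_i$, define
\[\psi_R = \frac{i}{X} + \sum_{a \in R} \frac{1}{X + \epsilon_a},\]
so that $\psi_R + \psi_{R'} = \psi_{R \triangle R'}$. For $R \in \mc{C}_1$, the fraction $\psi_R = (XQ_R)'/(XQ_R)$ is in lowest terms and has $\abs{R}$ zeros in $\F$, counted with multiplicity. For nonempty $R \in \mc{C}_0$, the fraction $\psi_R = Q_R'/Q_R$ has at most $\abs{R} - 2$ zeros, because $\abs{R}$ is even.

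Let $\mc{Z}$ be the set of $(\alpha, e)$, with $e \ge 1$, such that $\psi_R$ vanishes to order at least $e$ at $\alpha$ for some $R \in \mc{C}_1$. For $(\alpha,e) \in \mc{Z}$, let $n_i(\alpha,e)$ count the nonempty $R \in \mc{C}_i$ with this property. Taking symmetric differences with one such member of $\mc{C}_1$ shows that $n_1(\alpha,e) \le n_0(\alpha,e) + 1$. Summing over $\mc{Z}$,
\[\abs{\mc{Z}} \ge \sum_{R \in \mc{C}_1} \abs{R} - \sum_{\emptyset \ne R \in \mc{C}_0} (\abs{R} - 2) = 2^\ell - 2 \ge 2^{\ell - 1}.\]
Since $e \le d$, at least $2^{\ell-1}/d$ different values $\alpha$ occur.

Let $\alpha$ be a zero of $\psi_R$ with $R \in \mc{C}_1$, and remove one block $\{a,b\}$ from $R$ to obtain $R' \in \mc{C}_0$. Then
\[\alpha = (\beta_{B(R)} + \alpha) + \beta_{B(R')} + (\zeta_a + \zeta_b).\]
By~\eqref{eq:parity} the first two terms lie in $\mc{E}$, and the last takes at most $\ell \le d/2$ values. Therefore $\abs{\mc{E}}^2 \ge 2^\ell/d^2$, which proves the first claim.

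For the second claim, extend a permutation counted by $c_n(d)$ periodically to $\Z$. The columns among $i-d, \ldots, i+d-1$ used by rows before $i$ form a set whose size $j$ does not depend on $i$. These sets trace a closed walk of length $n$ for $M_{j,2d-j}$, and each closed walk comes from exactly one permutation. With $M_{0,2d} = M_{2d,0} = (1)$, this is the classical trace formula (see~\cite{mss} and~\cite[Section 4.7]{sta})
\[c_n(d) = \sum_{j=0}^{2d} \tr M_{j,2d-j}^n,\]
an identity of integers. For every complex eigenvalue $\lambda$ of $M_{d,d}$, the term $\lambda^n$ appears on the right with a positive coefficient. So $\lambda$ is a root of the characteristic polynomial of any recurrence for $c_n(d)$.
\end{proof}

\section{Conclusions and future work}\label{sec:future}
\noindent The exponential size of the generating functions in~\cite{tsao} cannot be avoided by a better choice of states. The bivariate function needs every state, for all $s$ and $t$. Even at $y = 1$, no bound of the form $2^{o(d)}$ on $D(d,d)$ can hold for all $d$. These statements concern exact linear representations. They do not rule out fast numerical approximation of the moments or of the almost-perfect sampling probabilities.

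Equality in~\eqref{eq:upper} is not proved here, and neither is a superpolynomial bound on $D(d,d)$ for every $d$. When $N = 2^k - 1$, the sums $\beta_S$ in~\eqref{eq:transversal} take at most $N+1$ values. Theorem~\ref{thm:spectrum} shows that exponentially many eigenvalues are still present, but detecting them in the entry $uM^nv$ seems to require higher powers of $2$. It would also be interesting to know whether the Perron eigenvalue of $M_{d,d}$, which determines the almost-perfect sampling probabilities, has algebraic degree exponential in $d$.

\section{Appendix}\label{sec:proofs}
\subsection{Proof of Corollary~\ref{cor:density}}
Since $2$ is a primitive root modulo every power of $3$, the first claim follows from part 1 of Theorem~\ref{thm:counting} and $\binom{2d}{d} \le 4^d$.

Let $k(n)$ be the order of $2$ modulo the odd part of $n$. Kurlberg and Pomerance~\cite[Theorems 1 and 21]{kp} prove two facts. First, $k(n) > n^{0.677}$ for a positive proportion of integers $n$. Second, for any function $\delta'(n) \to 0$, one has $k(n) \ge n^{1/2 + \delta'(n)}$ on a set of density one.

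The first property passes from $n$ to its odd part. After discarding the multiples of a sufficiently large fixed power of $2$, a positive proportion of integers remains, and each odd part arises boundedly often. So the property holds for a positive proportion of odd $N$, and part 3 of Theorem~\ref{thm:counting} gives the second claim. For the third, choose $\delta'$ decreasing to zero so slowly that $N^{\delta'(N)} \ge \max(1, d^{\delta(d)}) \log^2 N$ for large $N = 2d+1$, and apply part 3 again.

\subsection{Proof of Proposition~\ref{prop:lopsided}}
Inverting permutations shows that $D(s,t) = D(t,s)$. By hypothesis, a primitive $N^{\text{th}}$ root of unity $\zeta$ has degree $m$ over $\F_2$, so $\zeta, \ldots, \zeta^m$ are linearly independent. Hence the sums $\beta_S$ are distinct.

Let $n_1$ be the number of sets $S$ of size $s$ that contain a pair, and let $n_0 = \binom{m}{s} - n_1$. By Proposition~\ref{prop:sectors}, each set without a pair gives an eigenvector of $H$ with eigenvalue $\beta_S$ and with $u(w_S)v_S \ne 0$. These sets contribute a matrix of rank $n_0$ to $(uH^{i+j}v)_{i,j \ge 0}$. The remaining sectors contribute a matrix of rank at most $n_1$. By~\eqref{eq:rank}, $D(s,t) \ge \binom{m}{s} - 2n_1$. A union bound over the $m/2$ pairs gives
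\[n_1 \le \frac{m}{2} \cdot \frac{s(s-1)}{m(m-1)} \binom{m}{s},\]
and the claim follows.

\subsection{Proof of Lemma~\ref{lem:identities}}
The square of $\zeta^d(1+\zeta)$ is $\zeta^{-1}(1 + \zeta^2) = \epsilon_a$. Next, $\prod_a \epsilon_a = \prod_{\zeta \ne 1} (1 + \zeta) = N = 1$ in $\F$. Differentiating $X^N + 1$ at $\zeta \in a$ and grouping the other roots into pairs gives
\[\zeta^{-1} = (\zeta + 1)\,\epsilon_a \prod_{b \ne a} \zeta(\epsilon_a + \epsilon_b) = \zeta^{-1} \eta_a^3 \prod_{b \ne a} (\epsilon_a + \epsilon_b).\]
Finally, $\sum_a C_e(a) = \sum_{\zeta \ne 1} \zeta^e$ equals $0$ if $N$ divides $e$ and $1$ otherwise. The last identity now follows from $C_eC_f = C_{e+f} + C_{e-f}$, since $N$ cannot divide both $e+f$ and $e-f$.

\subsection{Proof of Proposition~\ref{prop:sectors}}
The automorphism $\sigma$ multiplies $\hat{x}_\zeta$ by $\zeta^{-1}$, which gives the action of $M$ by Proposition~\ref{prop:mod4}. The operator $K$ is a derivation with $K\hat{x}_\zeta = \zeta \hat{x}_\zeta$. Since $w_S$ includes the factor $\hat{x}_1$,
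\[(1 + K) w_{B,P} = \Big(\beta_B + \sum_{a \in P} \epsilon_a\Big) w_{B,P}.\]
For distinct roots $\zeta, \tau$, the coefficient of $\hat{x}_\zeta \hat{x}_\tau$ in $E$ is
\[\sum_{i \ne j} \zeta^i \tau^j = \Big(\sum_i \zeta^i\Big)\Big(\sum_j \tau^j\Big) + \sum_i (\zeta\tau)^i = \I\{\zeta\tau = 1\}.\]
The derivations $\hat\partial_\zeta = \sum_j \zeta^j \partial_j$ commute and square to zero. They satisfy $\hat\partial_\zeta \hat{x}_\tau = \I\{\zeta = \tau\}$ and $\partial_j = \sum_\zeta \zeta^{-j} \hat\partial_\zeta$. Consequently
\[E = \sum_{b \in \mc{L}} \hat{x}_{\zeta_b} \hat{x}_{\zeta_b^{-1}}, \qquad \Omega = \sum_\zeta \zeta^{-1} \hat\partial_\zeta \hat\partial_{\zeta^{-1}} = \sum_{a \in \mc{L}} \epsilon_a \hat\partial_{\zeta_a} \hat\partial_{\zeta_a^{-1}}.\]
Thus $E\Omega$ removes a pair $a \in P$ with weight $\epsilon_a$, and then inserts either $a$ or a pair of $R \setminus P$. The terms that reinsert $a$ cancel $\sum_{a \in P} \epsilon_a$, leaving~\eqref{eq:sector}.

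Substituting $x_j = \sum_\zeta \zeta^j \hat{x}_\zeta$ in $Ux_1 \cdots x_s$ gives $v_S = \det(\zeta^j)_{\zeta \in S,\, 1 \le j \le s}$, which is the first formula in~\eqref{eq:boundary}. Under the identification $f \mapsto Uf$, the functional $u$ extracts the coefficient of $x_0x_1 \cdots x_s$. So
\[u(w_S) = \det\big(\zeta^{-j}\big)_{\zeta \in S \cup \{1\},\; 0 \le j \le s} = \Delta(S \cup \{1\}) \prod_{\zeta \in S} \zeta^{-s},\]
which is the second.

\subsection{Proof of Lemma~\ref{lem:square_roots}}
Squaring permutes the transversals. With $p_\kappa$ denoting the power sum symmetric function, \eqref{eq:transversal} therefore reads
\[u\phi_\kappa(H)v = \sum_{S \text{ transversal}} p_\kappa(S) \det\big(\zeta^j\big)_{\zeta \in S,\; 1 \le j \le d}.\]
For a partition $\lambda$ of $\abs{\kappa}$, put $l_i = \lambda_i + d + 1 - i$ for $1 \le i \le d$. The Frobenius character formula~\cite[I.7]{mac} states that
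\[p_\kappa(S) \det(\zeta^j) = \sum_\lambda \chi^\lambda(\kappa) \det(\zeta^{l_i}),\]
where $\chi^\lambda$ are the irreducible characters of the symmetric group. Summing over transversals by linearity in the rows gives
\[u\phi_\kappa(H)v = \sum_\lambda \chi^\lambda(\kappa) \det\big(C_{l_i}(a)\big)_{a,i}.\]

Since $\abs{\kappa} \le d$, each $\lambda$ fits in a $d \times d$ square, and the $l_i$ are distinct elements of $\{1, \ldots, 2d\}$. If two of them add to $N$, the determinant has two equal columns. Otherwise it equals $\det(C_j(a))_{a,\, 1 \le j \le d}$, whose square is $1$ by Lemma~\ref{lem:identities}, so that it equals $1$ in $\F$. The second case occurs exactly when the numbers $N - l_i = d + i - \lambda_i$ form the complement of $\{l_i\}$ in $\{1, \ldots, 2d\}$. That complement is $\{d + i - \lambda_i'\}$, where $\lambda'$ is the conjugate partition~\cite[I.1]{mac}. So the second case occurs exactly when $\lambda = \lambda'$.

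Because $\chi^{\lambda'}(\kappa) = \pm\chi^\lambda(\kappa)$, it follows that in $\F$,
\[u\phi_\kappa(H)v = \sum_{\lambda = \lambda'} \chi^\lambda(\kappa) = \sum_\lambda \chi^\lambda(\kappa).\]
All irreducible representations of the symmetric group are real. By the Frobenius--Schur formula, the last sum counts the square roots of a permutation of cycle type $\kappa$.

\end{document}
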